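# Multilook Coherent Imaging Without Phase: Minimax Rates and a Sharp Transition at $m=n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of multilook coherent imaging assumes that the sensors record the complex field. Ordinary cameras record only its intensity. In this paper, we determine the statistical cost of losing the phase. We consider an $n$-pixel image from a deep image prior with $k$ parameters, observed in $L$ looks through one $m\times n$ complex Gaussian matrix. Up to logarithmic factors, the minimax mean squared error (MSE) has three regimes. For $m\le(1-\xi)n$, it is $nk/(mL)$ when $k\lesssim m$ and $n^2k/(m^2L)$ when $m\lesssim k\lesssim m^2$, capped at a constant. For $m\ge(1+\xi)n$, it is $k/(nL)$. Here $\xi>0$ is any fixed number. Relative to field measurements, the required number of looks is multiplied by $m$, by $n$ and by $1$, respectively. In particular, the cost of the phase drops from order $n$ to order one as $m/n$ crosses $1$. The lower bounds hold for all estimators, and a single maximum likelihood estimator attains all three rates.

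## I. Introduction

### A. Problem statement

A coherent system sees a rough scene through speckle. In the multilook model of Chen, Jana, Metzler, Maleki and Jalali [1], with additive noise omitted, the field at the sensors is

$$y_\ell=AX_ow_\ell,\qquad \ell=1,\dots,L. \tag{1}$$

Here $X_o=\mathrm{diag}(x_o)$ holds the unknown reflectivity, $A\in\mathbb C^{m\times n}$ is known and shared by all looks, and the speckle vectors $w_\ell\sim\mathcal{CN}(0,I_n)$ are independent.

At optical wavelengths, recording $y_\ell$ typically requires a reference beam and interferometric stability. Without them, the data are the intensities

$$b_\ell=\tfrac1n|AX_ow_\ell|^2\in\mathbb R^m,\qquad \ell=1,\dots,L, \tag{2}$$

where the factor $1/n$ is only a normalization. The intensities are also a sufficient statistic for a holographic system whose sensors suffer independent uniform phase errors in every look.

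Model (2) differs from ordinary phase retrieval. Every look contains a new unstructured vector $X_ow_\ell$, and only the variances of its entries are shared. When $m<n$, this vector is far from being determined by $b_\ell$. We address two questions.

- How many more looks does (2) need than (1)?
- How many sensors are needed before the phase stops mattering?

### B. Contributions

We answer both questions for Gaussian $A$ under the deep image prior (DIP) hypothesis. The table omits logarithms and the cap at constant error. Its third column is the rate known from the real-valued theory [1], [3], [4].

| Regime | MSE from intensities (this paper) | MSE from the field | Ratio |
|---|---|---|---|
| $m\le(1-\xi)n$, $k\lesssim m$ | $nk/(mL)$ | $nk/(m^2L)$ | $m$ |
| $m\le(1-\xi)n$, $m\lesssim k\lesssim m^2$ | $n^2k/(m^2L)$ | $nk/(m^2L)$ | $n$ |
| $m\ge(1+\xi)n$, $k\lesssim n$ | $k/(nL)$ | $k/(nL)$ | $1$ |

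We also show that the second row is caused by reusing $A$. With a new matrix in each look, the first rate holds for every $k$.

### C. Notations

Squares and moduli of vectors and matrices are taken entrywise. We write $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_{\sf HS}$ for the Hilbert–Schmidt norm, $\|\cdot\|_1$ for the sum of the moduli of the entries, and $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$.

The squared Hellinger distance is $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. It is subadditive over products and satisfies $\mathrm{TV}^2\le2H^2$. Positive constants $c,C$ may change between lines. They depend only on the quantities $x_{\min},x_{\max},\xi,\delta$ introduced below.

### D. Organization of the paper

Section II discusses earlier work. Section III states the results and outlines the argument, and Section IV proves them. The new technical lemmas are proved in the appendix.

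## II. Related Work

Zhou, Jalali and Maleki [2] showed that structured images can be recovered from undersampled speckled fields. The paper [1] treated multiple looks under the DIP hypothesis and obtained the MSE bound $nk\log n/(m^2L)+\sqrt{k\log n}/m$. Xing, Jana and Maleki [3] proved minimax lower bounds, covered $m\ge n$, and found little difference between shared and independent matrices. Chen et al. [4] attained the optimal rates by preconditioned gradient descent, and removed the $L$-independent term in the regimes they study. Liu et al. [5] allowed an unknown structured phase distortion. In all of these works the field is observed.

Imaging from intensity correlations goes back to Hanbury Brown and Twiss [6]. It underlies imaging correlography [7] and its use for seeing around corners [8]. The signal-to-noise ratio of pair correlations is classical [9], and Bayesian reconstruction from phaseless visibilities is studied in [10]. We are not aware of minimax bounds for (2). Such bounds must account for correlations of every order, including those that carry phase information.

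For a single unstructured vector, Mondelli and Montanari [11], building on Lu and Li [12], located the weak recovery threshold of complex phase retrieval at $m=n$. We use their estimator above the threshold, and a second moment calculation like theirs below it. Their impossibility theorem concerns the vector in one look. It does not bound the information about $x_o$ that accumulates over many looks.

We also use the Laguerre expansion of multivariate gamma laws [13], Glaeser's inequality [14], and a splitting into large and small coordinates in the manner of Krahmer and Ward [15].

## III. Main Theoretical Result

### A. Model, assumptions and their justifications

**Assumption III.1 (Image class).** Let $0<x_{\min}<x_{\max}$. The class $\mathcal C\subset[x_{\min},x_{\max}]^n$ is contained in the image of $\{\theta\in\mathbb R^k:\|\theta\|_2\le x_{\max}\sqrt n\}$ under a $1$-Lipschitz map.

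This includes the DIP classes of [1], whose parameter cube lies in this ball. It also includes the images that are constant on each of $k$ given blocks.

**Assumption III.2 (Measurements).** The entries of $A$ are iid $\mathcal{CN}(0,1)$ and independent of the speckle. The class and the image do not depend on $A$. The estimator observes $A$ and the intensities (2).

We work with $v=x^2$ and $V=\mathrm{diag}(v)$. Given $A$, one look has the law $P_v$ of $|y|^2$, where

$$y\sim\mathcal{CN}(0,\Sigma_v),\qquad \Sigma_v=AVA^*/n.$$

These laws are images of equivalent Gaussian measures on $\mathbb C^n$, so the densities $p_v=dP_v/dP_{\mathbf 1}$ exist.

Set $\bar k=k\log(nL)$. By a volume argument, $\{x^2:x\in\mathcal C\}$ contains a Euclidean $(nL)^{-2}$-net $\mathcal N$ with $\log|\mathcal N|\le C\bar k$. Our estimator is

$$\hat x=\sqrt{\hat v},\qquad \hat v\in\arg\max_{v\in\mathcal N}\prod_{\ell=1}^Lp_v(b_\ell). \tag{3}$$

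### B. Main theorem and its implications

**Theorem III.1.** Fix $\xi,\delta\in(0,1)$. There are constants $c,C,n_0$ such that the following holds under Assumption III.2, for $n\ge n_0$, $3\le k\le n$ and $m,L\ge1$.

*Upper bounds.* For every class satisfying Assumption III.1 and every $x_o\in\mathcal C$, each of the following bounds on $\frac1n\|\hat x-x_o\|_2^2$ holds with probability at least $1-\delta$:

$$C\,\frac{n\bar k}{mL}\qquad\text{if } m\le n\text{ and }\bar k\le cm, \tag{U1}$$

$$C\,\frac{n^2\bar k}{m^2L}\qquad\text{if } m\le n\text{ and }\bar k\le \frac{cm^2}{\log n}, \tag{U2}$$

$$C\,\frac{\bar k}{nL}\qquad\text{if } m\ge(1+\xi)n\text{ and }\bar k\le cn. \tag{U3}$$

*Lower bounds.* There is a class of block-constant images satisfying Assumption III.1 with the following property. For every estimator and each quantity below, some image in the class has MSE at least that quantity with probability at least $1/400$:

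$$c\min\Big\{1,\frac{nk}{mL}\Big\}\qquad\text{if } m\le(1-\xi)n, \tag{L1}$$

$$c\min\Big\{1,\frac{n^2k}{m^2L}\Big\}\qquad\text{if } m\le(1-\xi)n\text{ and }k\ge5m, \tag{L2}$$

$$c\,\frac{k}{nL}\qquad\text{for every } m. \tag{L3}$$

*Remark III.1 (The transition).* Let $m=\lfloor\alpha n\rfloor$ with $\alpha$ fixed, and let $\bar k/n$ be sufficiently small. Up to a factor $\log(nL)$, the minimax MSE is $\min\{1,k/L\}$ for every $\alpha<1$ and $k/(nL)$ for every $\alpha>1$. So if $\bar k=o(n)$, a single look gives consistent recovery at $m=1.01n$. At $m=0.99n$, even $k$ looks do not.

*Remark III.2 (Where the information lies).* The bound (U1) comes from the mean intensities, which are $m$ linear functionals of $v$. The bound (U2) comes from the covariances $|(\Sigma_v)_{jl}|^2$. By (L1) and (L2), all higher-order correlations together improve on these two sources by at most a logarithm.

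*Remark III.3 (Additive noise).* If $z$ is white circular Gaussian noise, $|y+z|^2$ can be simulated from $|y|^2$. The lower bounds therefore hold with any amount of such noise.

**Theorem III.2.** Suppose instead that each look has its own independent, known Gaussian matrix, and that $m\le(1-\xi)n$. Then the bounds in (U1) and (L1) hold for all $3\le k\le n$.

For $m\lesssim k\lesssim m^2$, varying the matrix thus gains a factor $n/m$. This contrasts with the finding of [3] for field measurements.

### C. Key steps in the proof of Theorem III.1

The likelihood of $b_\ell$ is an integral over $m$ unknown phases. We control it indirectly, in four steps.

1. We show that $|\Sigma_v|^2$ determines $v$ stably on classes of entropy up to $cm^2/\log n$.
2. For $m>n$, weak recovery separates two images on average over $A$. Concentration on the unitary group turns this into a statement about one fixed $A$.
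3. For small $m/n$, we expand the density in Laguerre polynomials. The linear part depends on only $m$ functionals of $v$, and the remainder has norm $O(m/n)$. Fisher information also has the density in a denominator, which Glaeser's inequality controls.
4. For $m$ up to $(1-\xi)n$, we connect two images by rotating their covariance matrices. By symmetry, the Fisher information along this path is bounded by the overlap of two posterior samples.

## IV. Proof of Theorems III.1 and III.2

Rescale so that $[x_{\min}^2,x_{\max}^2]=[1-\kappa,1+\kappa]$, where $0<\kappa<1$. Errors in $x$ and in $v$ are then equivalent up to constants. For $v,v'\in[1-\kappa,1+\kappa]^n$, write $\Delta=\|v-v'\|_2$, so that $\Delta^2\le4n$. Throughout, $n$ is sufficiently large.

For the lower bounds, let $q=\lfloor(k-1)/2\rfloor$ and $s=\lfloor n/(2q)\rfloor$. Choose disjoint blocks $I_1,\dots,I_{2q}$ of $s$ pixels each, and set

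$$v_\theta=\mathbf 1+\sum_{j=1}^q\theta_j(\mathbf 1_{I_{2j-1}}-\mathbf 1_{I_{2j}}),\qquad\theta\in[-\kappa,\kappa]^q. \tag{4}$$

These images are constant on at most $k$ blocks, and the entries of $v_\theta$ sum to $n$. Also $q\ge k/4$ and $2qs\ge n/2$.

### A. Auxiliary lemmas

Besides Gaussian concentration, the Gaussian Poincaré inequality and standard net arguments, we use the following published results.

**Lemma IV.1.**

(a) [16] If $Z_i$ are independent and centered with bounded sub-exponential norms, then $\|\sum a_iZ_i\|_{L^p}\le C(\sqrt p\,\|a\|_2+p\|a\|_\infty)$ for $p\ge2$. The corresponding Bernstein tail bound also holds.

(b) [17] A polynomial $Z$ of degree at most four in Gaussian variables satisfies $\|Z\|_{L^4}\le C\|Z\|_{L^2}$. Hence $\mathbb P(|Z|\ge\|Z\|_{L^2}/2)\ge c$.

(c) [18] If $U$ is Haar distributed on the unitary group $\mathbb U(n)$ and $F$ is $1$-Lipschitz for $\|\cdot\|_{\sf HS}$, then $\mathbb P(|F(U)-\mathbb EF(U)|\ge t)\le2e^{-cnt^2}$.

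(d) [19] Let $\nu\propto e^{-\Psi}$ be a law on the unit sphere of $\mathbb C^n$. Suppose $\mathrm{Hess}\,\Psi\succeq-a$ and $\varrho=2n-2-a>0$. Then every centered $1$-Lipschitz $F$ satisfies $\mathbb E_\nu e^{tF}\le e^{t^2/(2\varrho)}$.

(e) [20] A polynomial $f$ of degree at most $p$ satisfies $\sup_{[-1,1]}\|f'\|\le p^2\sup_{[-1,1]}\|f\|$. By duality, this also holds for polynomials with values in a Hilbert space.

**Lemma IV.2 [11].** For every $\alpha>1$ there are $\sigma,\gamma_0>0$ and unit-vector estimators $\hat\omega$ with the following property. Let $m_1/n\to\alpha$, and let $A_1\in\mathbb C^{m_1\times n}$ have iid $\mathcal{CN}(0,1)$ entries. Let $\omega$ be uniform on the unit sphere and $\epsilon\sim\mathcal N(0,I_{m_1})$, all independent. Then $\hat\omega=\hat\omega(A_1,|A_1\omega|^2+\sigma\epsilon)$ satisfies

$$\mathbb P(|\hat\omega^*\omega|^2\ge3\gamma_0)\to1.$$

The next four lemmas are proved in the appendix.

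**Lemma IV.3.** Let $m\le n$ and fix $v\ne v'$.

(a) With probability at least $1-e^{-cm}-e^{-n}$, we have $H^2(P_v,P_{v'})\ge cm\Delta^2/n^2$.

(b) Let $m\ge C\log n$. There is an event $\mathcal G$, not depending on $v,v'$, with $\mathbb P(\mathcal G^c)\le Ce^{-cm}$ and

$$\mathbb P\big(\mathcal G,\ H^2(P_v,P_{v'})<cm^2\Delta^2/n^3\big)\le e^{-cm^2/\log n}.$$

For the next lemma, write $A=A_0U$, where $A_0$ is Gaussian and $U$ is an independent Haar unitary. We also attach independent auxiliary noise to each look. This changes neither likelihood ratios nor distances between laws.

**Lemma IV.4.** Let $m\ge(1+\xi)n$. There are a constant $K$, an event $\mathcal G_0$ of probability at least $1-\delta/2$, and a flag $\chi\in\{0,1\}$ computed from $A_0$ and one look, with the following properties.

(a) $\mathbb P(\chi=0)\to0$ as $n\to\infty$, uniformly over the image.

(b) Fix $v\ne v'$. On $\mathcal G_0$, outside an event of probability at most $2e^{-cn}$,

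$$H^2(P_v,P_{v'})\ge c\Delta^2\ \text{ if }\Delta\le K,\qquad\int\chi\sqrt{dP_v\,dP_{v'}}\le\tfrac14e^{-c\Delta^2}\ \text{ if }\Delta>K.$$

**Lemma IV.5.** Let $\mathcal I(\theta)$ be the Fisher information matrix of one look in the family (4), given $A$. Let $\Pi_A$ be the orthogonal projection onto the kernel of the linear map $\theta\mapsto\mathrm{diag}(\Sigma_{v_\theta}-\Sigma_{\mathbf 1})\in\mathbb R^m$. There is $c_0>0$ such that, for $m\le c_0n$ and $\|\theta\|_\infty\le1/4$,

$$\mathbb E\,\mathrm{Tr}\,\mathcal I(\theta)\le C\frac mn,\qquad\mathbb E\,\mathrm{Tr}(\Pi_A\mathcal I(\theta))\le C\frac{m^2}{n^2}.$$

**Lemma IV.6.** Let $m\le(1-\xi)n$ and $0<\tau\le\xi^2/256$. If $\theta,\theta'\in\{\pm\tau\}^q$ differ in one coordinate, then

$$\mathbb E\,H^2(P_{v_\theta},P_{v_{\theta'}})\le C\tau^2/q.$$

### B. Details of the proof

**1) Reduction to the net.** A look is a function of $Xw\sim\mathcal{CN}(0,V)$, so $H^2(P_v,P_{v'})\le C\Delta^2$ for every $A$. Replacing $v_o=x_o^2$ by its nearest net point changes the law of the data by at most $C/(nL)$ in total variation. We may therefore assume $v_o\in\mathcal N$.

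Markov's inequality for the square root of the likelihood ratio gives

$$\mathbb P(\hat v=v\mid A)\le\Big(\int\sqrt{dP_v\,dP_{v_o}}\Big)^L\le e^{-LH^2(P_v,P_{v_o})}. \tag{5}$$

Suppose the right side is at most $e^{-aL\|v-v_o\|_2^2}$ for all $v\in\mathcal N$. A union bound then shows that, with conditional probability at least $1-1/(nL)$,

$$\tfrac1n\|\hat v-v_o\|_2^2\le\frac{C\bar k}{anL}. \tag{6}$$

**2) Proof of (U1) and (U2).** Apply Lemma IV.3 to all pairs $(v_o,v)$ with $v\in\mathcal N$. The conditions on $\bar k$ allow the union bound. They also force $m\ge C\log n$, so the failure probability tends to zero. We obtain (6) with $a=cm/n^2$ and $a=cm^2/n^3$, respectively.

**3) Proof of (U3).** Since $\bar k\le cn$, the conclusion of Lemma IV.4(b) holds for all pairs $(v_o,v)$ with probability at least $1-\delta/2-o(1)$. By part (a) and Markov's inequality, at least half of the looks have $\chi=1$ with probability $1-o(1)$.

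For $\Delta\le K$, use (5). For $\Delta>K$, repeat its derivation and sum over the possible sets of flagged looks:

$$\mathbb P(\hat v=v,\ \text{at least half are flagged}\mid A_0,U)\le2^L\big(\tfrac14e^{-c\Delta^2}\big)^{L/2}=e^{-cL\Delta^2/2}.$$

Thus (6) holds with $a=c$.

**4) Lower bounds from Fisher information.** Given an estimate of $x_o$, clip it to the allowed range, square it, and project onto the affine span of (4). This produces $\hat\theta$ such that the original MSE is at least $c\|\hat\theta-\theta\|_2^2/q$.

Let $\Pi$ be an orthogonal projection that depends only on $A$ and has rank at least $q/2$. Suppose that $\mathbb E\,\mathrm{Tr}(\Pi\mathcal I(\theta))\le J$ for $\|\theta\|_\infty\le1/4$. Set

$$\tau^2=\min\{\kappa^2/16,\ q/(LJ)\}.$$

Give the $\theta_j$ independent priors with density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2$. We may clip $\hat\theta$ to $[-\tau,\tau]^q$.

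We follow the van Trees argument [21]. Let $S$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the looks, given $A$. Integration by parts gives $\mathbb E\langle\hat\theta-\theta,\Pi S\rangle=\mathbb E\,\mathrm{Tr}\,\Pi\ge q/2$. Also $\mathbb E\|\Pi S\|_2^2\le LJ+q\pi^2/\tau^2$. By Cauchy–Schwarz,

$$\frac1q\,\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{\tau^2}{4(1+\pi^2)}\ge\frac{\tau^2}{44}.$$

The normalized loss is at most $4\tau^2$. It therefore exceeds $\tau^2/88$ with probability at least $1/352$.

Data processing always allows $\Pi=I$ and $J=Cn$, which proves (L3). Now let $m\le c_0n$. Lemma IV.5 with $\Pi=I$ proves (L1). If $k\ge5m$, then $q\ge2m$, so $\Pi_A$ has rank at least $q/2$. Lemma IV.5 then proves (L2).

**5) Lower bounds up to the threshold.** For $c_0n<m\le(1-\xi)n$, both (L1) and (L2) reduce to $c\min\{1,k/L\}$. Take $\theta$ uniform on $\{\pm\tau\}^q$, with $\tau^2=c\min\{1,q/L\}$ and $c$ small.

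By Lemma IV.6 and subadditivity given $A$, the laws of $(A,b_1,\dots,b_L)$ at neighboring vertices are within total variation $1/2$. By Assouad's lemma [22], any estimator gets at least $q/4$ signs wrong on average. With probability at least $1/8$ it gets at least $q/8$ wrong, and its MSE is then at least $c\tau^2$. This completes the proof of Theorem III.1.

**6) Proof of Theorem III.2.** The pairs $(A_\ell,b_\ell)$ are now iid, and the squared Hellinger distance for one pair is $\mathbb E H^2(P_v,P_{v'})$. By Lemma IV.3(a), this is at least $cm\Delta^2/n^2$ for all $v,v'$. Step 1 gives the upper bound with no condition on $k$. Steps 4 (with $\Pi=I$) and 5 use only single-look quantities averaged over $A$, so they still give (L1). ∎

## V. Conclusion

For Gaussian sensing matrices, losing the phase multiplies the required number of looks by $m$ or by $n$ in an undersampled system. It costs at most a logarithm once $m/n$ exceeds $1$ by a fixed margin.

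The bounds leave a factor $\log(nL)$, logarithmic windows around $k=m$ and $k=m^2$, and the critical window $m=(1+o(1))n$. The estimator (3) is not computationally efficient. Attaining (U2) in polynomial time and treating Fourier apertures remain open.

## Appendix: Technical results

### A. Proof of Lemma IV.3

Write $\Sigma=\Sigma_v$ and $\Sigma'=\Sigma_{v'}$. We work on the event $\|A\|_2\le C\sqrt n$, which has probability at least $1-e^{-n}$. On it, $\|\Sigma\|_2,\|\Sigma'\|_2\le C$.

**1) From moments to Hellinger distance.** Suppose a statistic $T$ has variance at most $\varsigma^2$ under $P$ and $P'$, and its two means differ by $a$. Center $T$ at the midpoint of the means and apply Cauchy–Schwarz to $\int T\,(dP-dP')$. This gives $a^2\le H^2\cdot(8\varsigma^2+2a^2)$, so

$$H^2(P,P')\ge\tfrac1{10}\min\{1,a^2/\varsigma^2\}. \tag{7}$$

For a real vector $t$, the statistic $t^\top b$ has mean $\sum_jt_j\Sigma_{jj}$ and variance at most $\|\Sigma\|_2^2\|t\|_2^2$. Optimizing over $t$ gives

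$$H^2(P_v,P_{v'})\ge c\min\{1,\|\mathrm{diag}(\Sigma-\Sigma')\|_2^2\}. \tag{8}$$

Next take two looks, let $\tilde b=b_1-b_2$, and let $T=\tilde b^\top M\tilde b$ for a real symmetric $M$. Its mean is $2\sum_{j,l}M_{jl}|\Sigma_{jl}|^2$. By the Poincaré inequality,

$$\mathrm{Var}\,T\le C\sum_j\mathbb E\big[(b_{1j}+b_{2j})(M\tilde b)_j^2\big]\le C\|M\|_{\sf HS}^2.$$

The last step uses Cauchy–Schwarz, Lemma IV.1(b), and the preceding variance bound for the centered variable $(M\tilde b)_j$. By (7) and subadditivity,

$$H^2(P_v,P_{v'})\ge c\min\big\{1,\big\||\Sigma|^2-|\Sigma'|^2\big\|_{\sf HS}^2\big\}. \tag{9}$$

**2) Part (a).** The variables $(\Sigma-\Sigma')_{jj}=n^{-1}\sum_i(v_i-v_i')|A_{ji}|^2$ are iid with second moment at least $\Delta^2/n^2$. By Lemma IV.1(b) and the Chernoff bound, the sum of their squares is at least $cm\Delta^2/n^2$ with probability at least $1-e^{-cm}$. Since $m\Delta^2/n^2\le4$, (8) proves (a).

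**3) Setup for part (b).** Let $m'=\lfloor m/2\rfloor$, and let $A_1,A_2$ be two disjoint groups of $m'$ rows. Define

$$d=\frac{v-v'}\Delta,\qquad e=\frac{v+v'}{\sqrt n},\qquad Y=A_1\mathrm{diag}(d)A_2^*,\qquad Z=A_1\mathrm{diag}(e)A_2^*.$$

The corresponding block of $|\Sigma|^2-|\Sigma'|^2$ has entries $\Delta n^{-3/2}\,\mathrm{Re}(Y_{jl}\bar Z_{jl})$. Set

$$\psi(y,z)=\frac{|\mathrm{Re}(y\bar z)|}{(1+|y|)(1+|z|)},\qquad F=\sum_{j,l}\psi(Y_{jl},Z_{jl}).$$

The function $\psi$ takes values in $[0,1]$ and is $1$-Lipschitz in each argument. By (9) and Cauchy–Schwarz, it suffices to show $F\ge cm^2$.

Let $r=\lfloor cm/\log n\rfloor$, so that $1\le r\le n/2$. Let $\mathcal G$ be the event that $\|A\|_2\le C\sqrt n$ and that, for $i=1,2$ and all $r$-sparse $z\in\mathbb C^n$,

$$\|A_iz\|_2\le2\sqrt{m'}\,\|z\|_2,\qquad\|A_iz\|_1\ge\tfrac12m'\|z\|_2. \tag{10}$$

Gaussian concentration and a net of size $e^{Cr\log n}$ give $\mathbb P(\mathcal G^c)\le Ce^{-cm}$.

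Let $J$ index the $r$ largest $|d_i|$. Condition on the columns of $A$ in $J$, and assume that (10) holds for vectors supported on $J$. Let $Y^0,Z^0$ be the contributions of these columns. Let $d',e'$ be the restrictions of $d,e$ to $J^c$.

**4) The conditional mean of $F$.** Apply (10) to each column of $Y^0$. Then use the triangle inequality and (10) for coordinate vectors:

$$\|Y^0\|_1\ge\frac{m'}2\sum_l\Big\|\big(|d_i||(A_2)_{li}|\big)_{i\in J}\Big\|_2\ge\frac{m'^2}4\|d_J\|_2.$$

The first bound in (10) gives $\|Y^0\|_{\sf HS}\le4m'\|d_J\|_2$ and $\|Z^0\|_{\sf HS}\le Cm'$. By Cauchy–Schwarz and Markov's inequality, there are at least $cm^2$ positions at which the entries $y_0,z_0$ of $Y^0,Z^0$ satisfy

$$|y_0|\ge\|d_J\|_2/8,\qquad|y_0|,|z_0|\le C.$$

At such a position, $Y_{jl}=y_0+\sum_id_i'\zeta_i$ and $Z_{jl}=z_0+\sum_ie_i'\zeta_i$. The $\zeta_i$ are independent products of two standard complex Gaussians. They are circularly symmetric, with $\mathbb E|\zeta_i|^2=1$ and $\mathbb E|\zeta_i|^4=4$.

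The parts of $\mathrm{Re}(Y_{jl}\bar Z_{jl})$ that are linear and quadratic in $\zeta$ are uncorrelated. The quadratic part has matrix $(d'e'^\top+e'd'^\top)/2$. Therefore

$$\mathrm{Var}\,\mathrm{Re}(Y_{jl}\bar Z_{jl})\ge\tfrac12\|d'\|_2^2\|e'\|_2^2+\tfrac12\|\bar z_0d'+\bar y_0e'\|_2^2\ge c.$$

For the last inequality, note that $\|e'\|_2\ge c$. The first term suffices unless $\|d'\|_2$ is small. In that case $|y_0|\ge1/16$, and the second term suffices.

Lemma IV.1(b) and Markov's inequality for $|Y_{jl}|,|Z_{jl}|$ now give $\mathbb E\psi(Y_{jl},Z_{jl})\ge c$. So the conditional mean of $F$ is at least $cm^2$.

**5) Concentration.** Let $\mathcal G'$ be the set of values of the remaining columns that satisfy the conditions defining $\mathcal G$. It has probability at least $1-Ce^{-cm}$. Split $J^c$ into groups $J_1,J_2,\dots$ of size $r$ (the last possibly smaller) in decreasing order of $|d_i|$, and put $J_0=J$. On $\mathcal G'$,

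$$\|A_i\mathrm{diag}(d')\|_2^2\le4m'\sum_{t\ge1}\|d_{J_t}\|_\infty^2\le\frac{4m'}r\sum_{t\ge0}\|d_{J_t}\|_2^2\le C\log n,$$

and $\|A_i\mathrm{diag}(e')\|_2\le C$. Hence $F$ is $Cm\sqrt{\log n}$-Lipschitz on $\mathcal G'$.

Extend $F$ from $\mathcal G'$ to a function with values in $[0,m'^2]$ and the same Lipschitz constant. The extension has mean at least $cm^2-Cm^2e^{-cm}$. Gaussian concentration gives $\mathbb P(\mathcal G,\ F<cm^2)\le e^{-cm^2/\log n}$. ∎

*Remark A.1.* The field rate used for comparison in Section I-B is also attainable in the complex model. Since $\psi(y,z)\le|y|$, the argument gives $\|\Sigma-\Sigma'\|_{\sf HS}^2\ge cm^2\Delta^2/n^2$. By strong convexity of $-\log\det$ on bounded matrices, the affinity of the two field laws is at most $\exp(-c\|\Sigma-\Sigma'\|_{\sf HS}^2)$. Under the conditions of (U2), (6) then gives $Cn\bar k/(m^2L)$.

### B. Proof of Lemma IV.4

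One look is $b=|A_0Uz|^2/n$, with $z\sim\mathcal{CN}(0,V)$. The vector $\omega=Uz/\|z\|_2$ is uniform on the sphere and independent of $(A_0,z)$.

**1) Estimating the direction and its accuracy.** Let $A_1$ consist of the first $m_1=\lceil(1+\xi/2)n\rceil$ rows of $A_0$. Rescale their intensities to have sum $m_1$, add the auxiliary noise $\sigma\epsilon$, and apply the estimator of Lemma IV.2 to obtain $\hat\omega$.

The rescaled intensities differ from $|A_1\omega|^2$ by a vector whose norm is bounded in probability. By Cauchy–Schwarz, a shift of norm $t$ raises a failure probability $p$ to at most $e^{t^2/(2\sigma^2)}\sqrt p$. Hence $\gamma=|\hat\omega^*\omega|^2$ satisfies $\mathbb P(\gamma\ge3\gamma_0)\to1$.

In the following definitions, sums run over the next $m_2=\lfloor\xi n/4\rfloor$ rows, and $h(t)=2-4e^{-t}$:

$$\hat R=\frac n{m_2}\sum_jb_j,\qquad\hat\gamma=\frac{\sum_jb_j\,h(|(A_0\hat\omega)_j|^2)}{\sum_jb_j},\qquad\chi=\mathbf 1\{\hat\gamma\ge2\gamma_0\}.$$

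Write $\hat R=\eta\|z\|_2^2$. The variables $\hat\omega,\gamma,\hat\gamma,\eta$ depend only on $(A_0,\omega,\epsilon)$.

Given $(\omega,\hat\omega)$, the variables $|(A_0\omega)_j|^2h(|(A_0\hat\omega)_j|^2)$ are iid and sub-exponential with mean $\gamma$. Since $|\hat\gamma|\le2$, Bernstein's inequality shows that $\varepsilon=|\eta-1|+|\hat\gamma-\gamma|$ satisfies

$$\mathbb E\exp\big(cn\min\{\varepsilon,\varepsilon^2\}\big)\le C. \tag{11}$$

This proves (a).

Let $\mathcal G_0$ be the event that (11) holds conditionally on $A_0$, with a larger constant, and that $\mathbb P(\gamma\ge3\gamma_0\mid A_0)\ge1/2$. By Markov's inequality, we can ensure $\mathbb P(\mathcal G_0)\ge1-\delta/2$. Fix $A_0\in\mathcal G_0$ from now on. Then $\|\varepsilon\|_{L^p}\le C\sqrt{p/n}$ for $2\le p\le n$.

**2) A statistic that separates on average over $U$.** Write $v-v'=d+a\mathbf 1$ with $\sum_id_i=0$, so that $\Delta^2=\|d\|_2^2+na^2$. Let $D=\mathrm{diag}(d)$, $\bar v=(v+v')/2$ and $\zeta=U^*\hat\omega$. Define

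$$T=\hat R\,\zeta^*D\zeta-\hat\gamma\langle d,\bar v\rangle+a\big(\hat R-\langle\mathbf 1,\bar v\rangle\big).$$

Given $(z,\omega,\epsilon)$, the matrix $U^*$ is Haar subject to mapping $\omega$ to $z/\|z\|_2$. Up to a phase, we therefore have

$$\zeta=\sqrt\gamma\,z/\|z\|_2+\sqrt{1-\gamma}\,\zeta_\perp,$$

where $\zeta_\perp$ is uniform on the unit sphere of $z^\perp$. Thus

$$\|z\|_2^2\,\zeta^*D\zeta=\gamma z^*Dz+2\sqrt{\gamma(1-\gamma)}\,\|z\|_2\,\mathrm{Re}(z^*D\zeta_\perp)+(1-\gamma)\|z\|_2^2\,\zeta_\perp^*D\zeta_\perp. \tag{12}$$

Since $\mathrm{Tr}\,D=0$, the conditional mean of (12) is $\gamma'z^*Dz$, where $\gamma'=\gamma-(1-\gamma)/(n-1)$. The law of $(\eta,\gamma,\hat\gamma)$ is the same under $v$ and $v'$. Hence

$$\mathbb E_vT-\mathbb E_{v'}T=\mathbb E[\eta\gamma']\,\|d\|_2^2+\mathbb E[\eta]\,na^2\ge c\Delta^2. \tag{13}$$

Let $2\le p\le n$ and condition on $(\omega,\epsilon)$. We claim that (12) differs from $\gamma\langle d,v\rangle$ by at most $C(\sqrt p\,\|d\|_2+p\|d\|_\infty)$ in $L^p$.

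- For the first term, this is Lemma IV.1(a).
- Given $z$, the second term has norm at most $C\sqrt{p/n}\,\|z\|_2\|Dz\|_2$. The $L^{2p}$ norms of $\|z\|_2$ and $\|Dz\|_2$ are at most $C\sqrt n$ and $C(\|d\|_2+\sqrt p\,\|d\|_\infty)$.
- For the third term, write a standard Gaussian on $z^\perp$ as $g=\|g\|_2\zeta_\perp$. Jensen's inequality gives $(n-1)\|\zeta_\perp^*D\zeta_\perp\|_{L^p}\le\|g^*Dg\|_{L^p}$. The mean of $g^*Dg$ has modulus at most $\|d\|_\infty$, and Lemma IV.1(a) applies.

We also have $|\langle d,v\rangle|,|\langle d,\bar v\rangle|\le2\sqrt n\,\Delta$, $|a|\le\Delta/\sqrt n$, and $\|\hat R-\langle\mathbf 1,v\rangle\|_{L^p}\le C\sqrt{pn}$. Together with the bound on $\varepsilon$, these give

$$\Big\|T\mp\tfrac12\big(\gamma\|d\|_2^2+na^2\big)\Big\|_{L^p}\le C\big(\sqrt p\,\Delta+p\min\{\Delta,1\}\big), \tag{14}$$

with the upper sign under $v$ and the lower sign under $v'$.

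**3) Distant pairs.** For $\Delta$ above a large constant, apply (14) with $p=c\Delta^2\in[2,n]$. If $\chi=1$, then either $\gamma\ge\gamma_0$ or $\varepsilon>\gamma_0$. So Markov's inequality and (11) give

$$\mathbb P_v(\chi=1,T\le0)+\mathbb P_{v'}(\chi=1,T>0)\le Ce^{-c\Delta^2}.$$

With $2C$ in place of $C$, this holds conditionally on $U=U'$ for all $U'$ in a set of Haar measure at least $1/2$. Fix a small constant $c_1$. By Lemma IV.1(c), with probability at least $1-2e^{-cn}$ there is such a $U'$ with $\|U-U'\|_{\sf HS}\le c_1$.

For Hermitian $B$ with $\|B\|_2<1$,

$$1+\chi^2\big(\mathcal{CN}(0,I+B)\,\|\,\mathcal{CN}(0,I)\big)=\det(I-BB)^{-1}, \tag{15}$$

where $\chi^2$ denotes the chi-square divergence. For small $c_1$, the divergence of $\mathcal{CN}(0,UVU^*)$ from $\mathcal{CN}(0,U'VU'^*)$ is therefore at most $1$. The same holds for $V'$.

Let $\mathcal S$ be the set of observations on which $T$, computed with $U'$, is positive. The flag is the same function of the observation for $U$ and $U'$. By Cauchy–Schwarz, the laws for the actual $U$ satisfy

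$$P_v(\chi=1,\mathcal S^c)+P_{v'}(\chi=1,\mathcal S)\le Ce^{-c\Delta^2}.$$

Splitting the integral over $\mathcal S$ and $\mathcal S^c$ gives $\int\chi\sqrt{dP_v\,dP_{v'}}\le Ce^{-c\Delta^2}$. This is the claimed bound for $\Delta>K$, once $K$ is large.

**4) Close pairs.** Let $\Delta\le K$, and let $\bar P,\bar P'$ be the joint laws of $U$ and the observation. By (14), $\|T\|_{L^4}\le C\Delta$ under both. By data processing, $H(\bar P,\bar P')\le C\Delta$. Cauchy–Schwarz gives $\int T^2|d\bar P-d\bar P'|\le C\Delta^3$, and then (13) gives

$$c\Delta^2\le\int|T|\,|d\bar P-d\bar P'|\le C\Delta^{3/2}\,\mathrm{TV}(\bar P,\bar P')^{1/2}.$$

So $\mathbb E_U\mathrm{TV}(P_v,P_{v'})\ge c\Delta$.

We next show that $U\mapsto\mathrm{TV}(P_v,P_{v'})$ is $C\Delta$-Lipschitz. For measurable $|\phi|\le1$, let $G(\Gamma)=\mathbb E\phi(u)$ with $u\sim\mathcal{CN}(0,\Gamma)$. For $\Gamma\succeq(1-\kappa)I$,

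$$|\partial G[B_1]|\le C\|B_1\|_{\sf HS},\qquad|\partial^2G[B_1,B_2]|\le C\|B_1\|_{\sf HS}\|B_2\|_{\sf HS}.$$

Indeed, the score in direction $B_i$ has $L^2$ norm at most $C\|B_i\|_{\sf HS}$. The mixed derivative of the log density is

$$\mathrm{Tr}(\Gamma^{-1}B_1\Gamma^{-1}B_2)-2\,\mathrm{Re}(u^*\Gamma^{-1}B_1\Gamma^{-1}B_2\Gamma^{-1}u),$$

which has $L^1$ norm at most $C\|B_1\|_{\sf HS}\|B_2\|_{\sf HS}$.

With $V_t=V'+t(V-V')$, we have

$$G(UVU^*)-G(UV'U^*)=\int_0^1\partial G(UV_tU^*)\big[U(V-V')U^*\big]\,dt.$$

Replacing $U$ by $U'$ moves the base point by at most $4\|U-U'\|_{\sf HS}$ and the direction by at most $2\Delta\|U-U'\|_{\sf HS}$. The difference is thus $C\Delta$-Lipschitz in $U$. So is the total variation distance, which is a supremum of such differences.

By Lemma IV.1(c), $\mathrm{TV}(P_v,P_{v'})\ge c\Delta$ with probability at least $1-2e^{-cn}$. This implies $H^2\ge c\Delta^2$. ∎

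### C. Proof of Lemma IV.5

**1) Laguerre expansion.** Let $Q$ be the law of $m$ independent unit exponentials. The signed Laguerre polynomials are defined by

$$\sum_{p\ge0}\varphi_p(b)z^p=(1+z)^{-1}e^{bz/(1+z)}.$$

The products $\varphi_\alpha(b)=\prod_j\varphi_{\alpha_j}(b_j)$ form an orthonormal basis of $L^2(Q)$. For $y\sim\mathcal{CN}(0,I+B)$, let $c_\alpha(B)=\mathbb E\varphi_\alpha(|y|^2)$. A Gaussian integral gives, for small $z$,

$$\sum_\alpha c_\alpha(B)z^\alpha=\det\big(I-\mathrm{diag}(z)B\big)^{-1}. \tag{16}$$

So $c_\alpha$ is a homogeneous polynomial of degree $|\alpha|$ in $B$.

The degree-$p$ part of (16) is the complete homogeneous symmetric polynomial in the eigenvalues of $\mathrm{diag}(z)B$. When all $|z_j|=1$, these eigenvalues have modulus at most $\|B\|_2$. Parseval's identity on the torus gives

$$\Big(\sum_{|\alpha|=p}c_\alpha(B)^2\Big)^{1/2}\le\binom{m+p-1}p\|B\|_2^p. \tag{17}$$

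Let $\Lambda_v=dP_v/dQ$ and $\Lambda_v^{(p)}=\sum_{|\alpha|=p}c_\alpha(\Sigma_v-I)\varphi_\alpha$. When $\|\Sigma_v-I\|_2<1$, (15) shows that $\Lambda_v\in L^2(Q)$, and so $\Lambda_v=\sum_p\Lambda_v^{(p)}$.

**2) Averaging over $A$.** Fix $v\in[1/2,3/2]^n$ with $\sum_iv_i=n$. Let $u,u'$ be independent $\mathcal{CN}(0,V/n)$ vectors. Given $u,u'$, the pairs $((Au)_j,(Au')_j)$ are iid Gaussian, and their covariance $G$ is the $2\times2$ Gram matrix of $u,u'$. Hence

$$\mathbb E\,c_\alpha(\Sigma_v-I)^2=\mathbb E\prod_jc_{(\alpha_j,\alpha_j)}(G-I_2).$$

In dimension two, (17) gives $|c_{(a,a)}(G-I_2)|\le(2a+1)\|G-I_2\|_2^{2a}\le(3\|G-I_2\|_2^2)^a$. By Lemma IV.1(a), $\mathbb E\|G-I_2\|_2^{2p}\le(Cp/n)^p$ for $p\le n$. There are at most $(e(m+p)/p)^p$ multi-indices of degree $p$. Therefore

$$\mathbb E\|\Lambda_v^{(p)}\|_{L^2(Q)}^2\le\big(C_1(m+p)/n\big)^p,\qquad1\le p\le n, \tag{18}$$

for a constant $C_1\ge1$.

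**3) Derivatives along a segment.** Let $\mu=m/n$. Fix a sign vector $\sigma\in\{\pm1\}^q$, and let $v(t)=v_{\theta+t\sigma/4}$ for $|t|\le1$. These vectors satisfy the conditions of step 2. Write

$$f(t)=\Lambda_{v(t)}=1+f_1(t)+f_2(t),\qquad f_1(t)=\Lambda_{v(t)}^{(1)}=\sum_j\big((\Sigma_{v(t)})_{jj}-1\big)(b_j-1).$$

For almost every $(A,b)$, $f$ is positive and smooth in $t$, because it is an average of Gaussian density ratios over phases. In the rest of this proof, $b\sim Q$ is independent of $A$.

The function $f_1$ is affine in $t$. It is a sum of $m$ iid centered terms, each with fourth moment at most $C/n^2$. Hence

$$\|f_1(0)\|_{L^4}+\|f_1'\|_{L^4}\le C\sqrt\mu. \tag{19}$$

Let $\mathcal G_\sigma$ be the event that $\|\Sigma_{v(t)}-I\|_2\le1/8$ for all $|t|\le1$. By convexity, only $t=\pm1$ need to be checked. Bernstein's inequality and a net give $\mathbb P(\mathcal G_\sigma^c)\le Ce^{-cn}$ when $c_0$ is small. Write $\|Z\|_*=\|Z\mathbf 1_{\mathcal G_\sigma}\|_{L^2}$.

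Take $c_0\le c_2:=1/(8C_1)$. For $2\le p\le c_2n$, (18) gives $\|\Lambda^{(p)}_{v(t)}\|_*\le C\mu\,p\,2^{-p}$. For $p>c_2n\ge m$, (17) gives $\|\Lambda_{v(t)}^{(p)}\|_*\le4^p8^{-p}=2^{-p}$.

Each $\Lambda_{v(t)}^{(p)}$ is a polynomial of degree at most $p$ in $t$. By Lemma IV.1(e), each of its first three derivatives obeys the same bound multiplied by $p^6$. Summing over $p\ge2$, we find that $f_2$ and its first three derivatives have $\|\cdot\|_*$-norm at most $C\mu$, uniformly in $t$.

Let $M=\sup_{|t|\le1}|f''(t)|$. Since $M\le|f_2''(0)|+\int_{-1}^1|f_2'''(t)|\,dt$, we conclude that

$$\|f_2(0)\|_*+\|f_2'(0)\|_*+\|M\|_*\le C\mu. \tag{20}$$

**4) Dividing by the density.** From now on, functions are evaluated at $t=0$. We use the following form of Glaeser's inequality:

$$f'^2/f\le2|f'|+2M. \tag{21}$$

It is clear if $|f'|\le2f$. Otherwise, move a distance $2f/|f'|<1$ in the direction in which $f$ decreases. Positivity and Taylor's formula give $0\le-f+2Mf^2/f'^2$, which implies (21).

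Define

$$\Phi_\sigma=\frac{f_2'^2}f\,\mathbf 1\{f\ge\tfrac12\}+\frac{f'^2}f\,\mathbf 1\{f<\tfrac12\}.$$

We claim that $\mathbb E\Phi_\sigma\le C\mu^2$.

On $\mathcal G_\sigma$, the first term contributes at most $C\mu^2$, by (20). The event $\mathcal S=\mathcal G_\sigma\cap\{f<1/2\}$ requires $|f_1|>1/4$ or $|f_2|>1/4$. By (19) and (20), $\mathbb P(\mathcal S)\le C\mu^2$. By (21) and Hölder's inequality,

$$\mathbb E\big[\mathbf 1_{\mathcal S}f'^2/f\big]\le2\|f_1'\|_{L^4}\mathbb P(\mathcal S)^{3/4}+2\big(\|f_2'\|_*+\|M\|_*\big)\mathbb P(\mathcal S)^{1/2}\le C\mu^2.$$

Off $\mathcal G_\sigma$, use $\Phi_\sigma\le2f'^2/f+4f_1'^2$. Data processing gives $\mathbb E_Q[f'^2/f]\le Cn$ for almost every $A$. Together with (19), this bounds the contribution of $\mathcal G_\sigma^c$ by $Cne^{-cn}\le C\mu^2$. The claim follows.

**5) Taking traces.** For uniform $\sigma$ and gradients in $\theta$,

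$$\|\nabla\Lambda\|_2^2=16\,\mathbb E_\sigma f'^2,\qquad\|\nabla(\Lambda-\Lambda^{(1)})\|_2^2=16\,\mathbb E_\sigma f_2'^2.$$

By the definition of $\Pi_A$, we have $\Pi_A\nabla\Lambda^{(1)}=0$. So $\|\Pi_A\nabla\Lambda\|_2^2$ is bounded by each of these two quantities. Hence

$$\mathbb E\,\mathrm{Tr}(\Pi_A\mathcal I)=\mathbb E\frac{\|\Pi_A\nabla\Lambda\|_2^2}\Lambda\le16\,\mathbb E\Phi_\sigma\le C\mu^2.$$

Finally, $f'^2/f\le2\Phi_\sigma+4f_1'^2$, so (19) gives $\mathbb E\,\mathrm{Tr}\,\mathcal I\le C\mu$. ∎

### D. Proof of Lemma IV.6

Let $V=\mathrm{diag}(v_\theta)$ and $u\sim\mathcal{CN}(0,V)$. Put $R=\|u\|_2^2$ and $\omega=u/\sqrt R$. For $0<\lambda<1$, consider the observation

$$O=(A,R,\beta),\qquad\beta=\big|\sqrt\lambda\,A\omega+\sqrt{1-\lambda}\,g\big|^2,$$

where $g\sim\mathcal{CN}(0,I_m)$ is independent. As $\lambda\to1$, $(A,R\beta/n)$ converges to $(A,b)$. Hellinger distance is lower semicontinuous under weak convergence. It therefore suffices to bound the distance between the two laws of $O$, uniformly in $\lambda$.

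**1) A rotation path.** Changing one sign of $\theta$ exchanges two blocks. Pair their pixels, and let $U_t$ rotate the coordinate plane of each pair by the angle $t$. Then $V_t=U_tVU_t^*$, $0\le t\le\pi/2$, joins the two covariances.

By unitary invariance of $A$, the Fisher information $\mathcal J$ of $O$ about $t$ is constant along this path. The square root of the density moves in $L^2$ at speed $\sqrt{\mathcal J}/2$. So the squared Hellinger distance between the endpoints is at most $\mathcal J$.

Let $u_+,u_-\in\mathbb C^N$, with $N=qs\ge n/4$, collect the coordinates of $u$ of variance $1+\tau$ and $1-\tau$. At $t=0$, the score of $u$ is

$$\pm\frac{4\tau}{1-\tau^2}\,\mathrm{Re}(u_+^*Ku_-),$$

where the pairing matrix $K$ has $s$ entries equal to $1$ and all others zero. The score of $O$ is its conditional expectation.

Let $M=\mathbb E[uu^*\mid O]$, and let $M_{-+}=\mathbb E[u_-u_+^*\mid O]$. If a unitary $W$ acts separately on the two groups of coordinates, then $(u,A)\mapsto(Wu,AW^*)$ preserves the joint law and fixes $(R,\beta)$. So the law of $M_{-+}$ is invariant under left and right multiplication by unitaries. Its $N^2$ entries are therefore uncorrelated with equal second moments, and

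$$\mathcal J\le C\tau^2\,\mathbb E|\mathrm{Tr}(KM_{-+})|^2\le\frac{C\tau^2s}{n^2}\,\mathbb E\|M\|_{\sf HS}^2.$$

Since $s/n\le1/q$, it remains to prove that $\mathbb E\|M\|_{\sf HS}^2\le Cn$.

Let $\langle\cdot\rangle$ denote the average over two independent posterior samples $\omega,\omega'$, and put $\rho=\omega^*\omega'$. Then $\|M\|_{\sf HS}^2=R^2\langle|\rho|^2\rangle$. Since $\mathbb E[R^2\mathbf 1\{R>2n\}]\le C$, it suffices to show that

$$\mathbb E\big[\langle|\rho|^2\rangle\mid R\big]\le C/n\qquad\text{for }R\le2n. \tag{22}$$

**2) An estimate under the prior.** Fix $R\le2n$. The conditional law $\nu$ of $\omega$ has density proportional to $\exp(-\omega^*B\omega)$, where $B=R(V^{-1}-I)$ and $\|B\|_2\le4n\tau$. We claim that

$$\mathbb E_{\nu\otimes\nu}(1-|\rho|^2)^{-(1-\xi/2)n}\le C. \tag{23}$$

Fix $\omega'$. The spherical Hessian of $\omega^*B\omega$ is at least $-4\|B\|_2$. So Lemma IV.1(d) applies with $\varrho=2n-2-16n\tau\ge2(1-\xi/8)n$. By symmetry, $\rho$ is centered. Regard it as a vector in $\mathbb R^2$ and write $e^{a|\rho|^2}=\mathbb E_\zeta e^{\sqrt{2a}\,\zeta\cdot\rho}$, with $\zeta\sim\mathcal N(0,I_2)$. This gives

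$$\mathbb E_\nu e^{a|\rho|^2}\le(1-2a/\varrho)^{-1}\qquad\text{for }0\le a<\varrho/2.$$

On $\{|\rho|^2\le\xi/4\}$, the integrand in (23) is at most $e^{(1-\xi/4)n|\rho|^2}$. This region therefore contributes at most $8/\xi$.

For the other region, note that the density of $\nu$ relative to the uniform law is at most $e^{8n\tau}$. Under the uniform law, $|\rho|^2$ has density $(n-1)(1-t)^{n-2}$. The contribution is at most

$$e^{8n\tau}\,n\int_{\xi/4}^1(1-t)^{\xi n/2-2}\,dt\le n\,e^{\xi^2n/32-\xi^2n/16}\le C.$$

This proves (23).

**3) From the prior to the posterior.** Let $\mathbb Q$ be the law under which $A$ is Gaussian and $\beta\sim Q$ is independent of it. Let $\mathcal L_\omega$ be the density of $(A,\beta)$ given $\omega$, relative to $\mathbb Q$.

By (16), standard complex Gaussians $y,y'$ with correlation $\rho$ satisfy

$$\mathbb E\,\varphi_p(|y|^2)\varphi_{p'}(|y'|^2)=\mathbf 1\{p=p'\}\,|\rho|^{2p}.$$

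Applying this twice gives

$$\mathcal L_\omega=\prod_{j=1}^m\sum_{p\ge0}\lambda^p\varphi_p(\beta_j)\varphi_p(|(A\omega)_j|^2),\qquad\mathbb E_{\mathbb Q}\,\mathcal L_\omega\mathcal L_{\omega'}=(1-\lambda^2|\rho|^2)^{-m}.$$

Set

$$\mathcal L=\mathbb E_\nu\mathcal L_\omega,\qquad\mathcal W=\mathbb E_{\nu\otimes\nu}\big[\mathcal L_\omega\mathcal L_{\omega'}(1-|\rho|^2)^{-\xi n/2}\big].$$

Since $m\le(1-\xi)n$, (23) gives $\mathbb E_{\mathbb Q}\mathcal W\le C$. By Jensen's inequality for the posterior,

$$\frac{\xi n}2\langle|\rho|^2\rangle\le\log\big\langle(1-|\rho|^2)^{-\xi n/2}\big\rangle=\log\frac{\mathcal W}{\mathcal L}-\log\mathcal L.$$

Take expectations under the true conditional law $\mathcal L\,d\mathbb Q$. By Jensen's inequality, the first term has expectation at most $\log\mathbb E_{\mathbb Q}\mathcal W\le C$. The expectation of $\log\mathcal L$ is a Kullback–Leibler divergence, so it is nonnegative. This proves (22) and the lemma. ∎
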